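\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Short Proofs for Perfect Bayesian Equilibria\\ in Finite Horizon Repeated Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts a price on each of $n$ days to one buyer, whose private value is drawn once and never changes. We give short, self-contained proofs of two theorems of Devanur, Peres and Sivan on the Perfect Bayesian Equilibria (PBE) of this game. If the value is uniform on $[0,1]$ and the seller cannot raise the price after a purchase, then a pure threshold PBE exists and earns $\sqrt{n/2+(\log n)/8+O(1)}-1$. Its outcome is unique, and our proof shows this among all PBEs, including mixed ones. If the seller has no commitment power, then no pure threshold PBE exists for $n\ge3$, for any atomless bounded distribution with $0$ in its support.
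\end{abstract}

\section{Introduction}

A seller who meets the same customer every day learns from each purchase, and a customer who knows this has a reason not to buy. Devanur, Peres and Sivan~\cite{DPS} showed that a modest promise changes this situation considerably. The promise is that a price, once accepted, will never go up.

\paragraph{Questions we study.} We ask how little is needed to prove their results on the following two games.

\begin{definition}
The \emph{repeated sales game} has $n$ rounds. The buyer privately learns a value $v\in[0,h]$, drawn from a commonly known distribution $F$. In each round the seller names a price $p\ge0$, which the buyer accepts or rejects. An acceptance gives $p$ to the seller and $v-p$ to the buyer. Payoffs add over rounds.
\end{definition}

\begin{definition}
The \emph{cap} is the lowest price accepted so far, or $\infty$ if nothing has been bought. In the \emph{partial commitment game} the seller may never name a price above the cap.
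\end{definition}

\paragraph{Our results.} The first of the main technical results listed in~\cite{DPS} is their Theorem~3, which solves the partial commitment game for $U[0,1]$. It is our main target. We also reprove their Theorem~1, the impossibility result with which it is contrasted. No result of~\cite{DPS} or of any other paper is assumed. We do not treat the infinite horizon.

\paragraph{1. Finite horizon with no commitment.} For $n\ge3$ and atomless $F$ with $0$ in its support, there is no pure threshold PBE (Theorem~\ref{thm:none}). The original proof uses virtual values, three cases, two subcases and two auxiliary claims. We observe that a two rounds equilibrium looks to the buyer like two separate posted prices, each of which earns revenue bounded away from zero. Applying this once after a rejection and once after an acceptance gives the contradiction.

\paragraph{2. Finite horizon with partial commitment.} For $U[0,1]$ a threshold PBE exists, its outcome is unique, and its revenue is $\sqrt{n/2+(\log n)/8+O(1)}-1$ (Theorem~\ref{thm:main}). The original proof couples four recurrences, for price, threshold, utility and revenue, and then eliminates three variables. Our backward induction carries a single number $b_k$. With $k$ rounds left and belief $U[0,x]$, a seller who asks for a total payment $P$ that some types accept earns
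\[
P-\frac{P^2}{2b_kx}.
\]
So each round is a one-shot monopoly problem with linear demand, and the whole equilibrium can be read off this parabola. One telescoping sum gives the asymptotics.

The proof also gives more. Threshold behavior is derived, so uniqueness holds among all PBEs, and the strategies are verified off the equilibrium path. The term $-1$ is missing from the statement in~\cite{DPS}; see Remark~\ref{rem:minus}.

\subsection{Related Work}

\paragraph{Repeated sales.} The model goes back to Hart and Tirole~\cite{HT} and Schmidt~\cite{Sch}. Later work treats several buyers~\cite{ILPT} and partly naive buyers~\cite{PPT}. We know of no proofs of the two theorems other than those in~\cite{DPS}, and we keep several of their ideas. These are the induction over beliefs $U[0,x]$, the use of a small first price in the two rounds game, and the final comparison in Theorem~\ref{thm:none}. Our sequence $b_k$ is an affine rescaling of the sequence $V_k$ that they reach after elimination.

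\paragraph{Bargaining and durable goods monopoly.} Backward induction with linear demand and quadratic values is classical~\cite{Bulow,ST}. Two arguments in Section~\ref{sec:partial} adapt standard ones from bargaining~\cite{FLT,GSW}: prices do not fall below the lowest value, and higher types buy first. A footnote in~\cite{DPS} also notes that backward induction rules out the rejection of a price below the lowest value. Reading payments off the slope of the buyer's utility is due to Myerson~\cite{Myerson}. The growth of the recurrence $a\mapsto a+1/a$ is a well-known exercise; see~\cite{IS} for general methods.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes definitions. Sections~\ref{sec:none} and~\ref{sec:partial} prove the two theorems and can be read independently.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Perfect Bayesian Equilibrium.} We use the solution concept of~\cite{DPS}. A PBE consists of strategies, possibly mixed, and a belief about $v$ at every history. At every history the seller maximizes her expected remaining revenue under her belief, and every type $v\in[0,h]$ maximizes his expected remaining utility. The belief changes only when the buyer responds. It is updated by Bayes' rule if some type in its support makes that response, and is unrestricted otherwise. Point masses are allowed.

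\paragraph{Threshold PBE.} In a \emph{threshold PBE} the seller's strategy is pure, and the buyer accepts exactly when $v\ge t$, for a threshold $t$ that depends on the history. A threshold above $h$ means that all types reject.

\paragraph{Notation.} We write $z^+=\max(z,0)$, and $\log$ is the natural logarithm. The revenue curve of an atomless distribution $G$ on $[0,h]$ is $R_G(p)=p(1-G(p))$. Its maximum is positive, and a maximizer is a \emph{monopoly price}.

\begin{fact}\label{fact}
In any PBE, the buyer's remaining utility $U(v)$ with $k$ rounds left satisfies $U(0)=0$ and $0\le U(v')-U(v)\le k(v'-v)$ for $v<v'$.
\end{fact}

Indeed, prices are nonnegative, and any type can copy any other, who buys between $0$ and $k$ items.

\section{Finite horizon with no commitment}\label{sec:none}

\subsection{Two rounds game}

\begin{lemma}\label{lem:two}
Let $G$ be atomless, and let $a$ be the least point of its support. There is a constant $\eta(G)>0$, with $\eta(G)\ge a$, for which the following holds. In any threshold PBE, whenever two rounds are left and the belief is $G$, the buyer's remaining utility has the form
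\[
(v-\theta_1)^++(v-\theta_2)^+,\qquad\text{where }\theta_1\le\theta_2\text{ and }R_G(\theta_1),\,R_G(\theta_2)\ge\eta(G).
\]
In particular $\theta_1\ge\eta(G)$.
\end{lemma}

\begin{proof}
Against the seller's pure strategy, let $m_1$ be the least cost of one item and $m_2$ the cost of both. Put $\theta_1=\min(m_1,m_2/2)$ and $\theta_2=m_2-\theta_1$. The utility $\max(0,v-m_1,2v-m_2)$ then has the stated form. Away from the kinks its slope is the number of items bought, so type $v$ pays the sum of those $\theta_i$ that lie below $v$. The revenue is therefore $R_G(\theta_1)+R_G(\theta_2)$. Fix a monopoly price $p^*$ of $G$ and let $r=R_G(p^*)$. Each term is at most $r$, so it suffices to show that the seller can earn $r+\eta(G)$.

Let her post some price $s$, followed by $p^*$ if $s$ is accepted. Suppose that $s$ is rejected with positive probability. The equilibrium price $s_0$ after rejection is a monopoly price for the rejecting types, so one of them has $v>s_0$. He gets $v-s_0$ and could have had $v-s$. Hence $s_0\le s$.

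If $a>0$, then $s_0\ge a$, so every $s<a$ is accepted almost surely and earns $s+r$. Let $s\uparrow a$ and take $\eta(G)=a$.

If $a=0$, then $0<G(p^*)<1$, and we define $s>0$ by $2s=\max_y\, y\,(G(p^*)-G(y))$. If all types below $p^*$ rejected $s$, the monopoly revenue from the rejecting types would be at least $2s$, forcing $s_0\ge2s$. So the threshold is below $p^*$, and all types above $p^*$ pay $s+p^*$. Take $\eta(G)=s(1-G(p^*))$.
\end{proof}

\subsection{General $n$ rounds game}

\begin{theorem}[Theorem 1 of~\cite{DPS}]\label{thm:none}
Let $F$ be atomless on $[0,h]$, with $0$ in its support (the no-gap case), and let $n\ge3$. The repeated sales game with no commitment has no threshold PBE.
\end{theorem}

\begin{proof}
Suppose it has one. Every type rejects a price above $nh$, so after $n-3$ such prices there are three rounds left and the belief is still $F$. Now let the seller post $p$ with $0<p<\eta(F)$, and let $t$ be the buyer's threshold. Types below $p/3$ reject, so rejection has positive probability and leads to an atomless belief $G$. Take $\theta_1\le\theta_2$ from Lemma~\ref{lem:two} at that history.

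Since $R_G(\theta_2)>0$, we have $\theta_2<\min(t,h)$. So type $\theta_1$ rejects $p$ and gets $0$, which implies $\theta_1\le p$. Then $\eta(G)\le p<\eta(F)$, so $G\ne F$, and acceptance has positive probability too. The belief after acceptance is atomless and concentrated on $[t,h]$. By Lemma~\ref{lem:two} again, type $t$ gains nothing in the two rounds that follow. He therefore gets $t-p$ by accepting, whereas rejecting would give him $(t-\theta_1)+(t-\theta_2)>t-p$. This is a contradiction.
\end{proof}

\section{Finite horizon with partial commitment}\label{sec:partial}

We first show that a purchase settles the rest of the game. This holds for every prior and every PBE.

\begin{lemma}\label{lem:lock}
Suppose that $k$ rounds are left, nothing has been bought, and a price $p$ is accepted with positive probability. Then, conditional on acceptance, the buyer almost surely buys at price $p$ in all $k$ rounds.
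\end{lemma}

\begin{proof}
We claim that \emph{if $j$ rounds are left, the cap is at least $m$, and the belief is concentrated on $[m,h]$, then almost surely all remaining prices are at least $m$, and the expected remaining revenue is at least $jm$.}

Use induction on $j$, the cases $j=0$ and $m=0$ being trivial. Consider a price $q<m$. If it were rejected with positive probability, almost every rejecting type would get at most $(j-1)(v-m)$. But the cap guarantees him $j(v-q)$ if he always buys, and this is larger. So $q$ is accepted almost surely. By the cap and the inductive hypothesis with $q$ in place of $m$, it earns exactly $jq$. Letting $q\uparrow m$ shows that the equilibrium revenue is at least $jm$, so no $q<m$ is optimal. After a price of at least $m$ the hypotheses persist almost surely, and the claim follows.

Now let $a$ be the least point in the support of the belief after $p$ is accepted. If $a<p$, the claim with $m=a$ gives almost every accepting type at most $(v-p)+(k-1)(v-a)$. This is negative near $a$, which is impossible. So $a\ge p$, and the claim with $m=p$ gives a further revenue of $(k-1)p$. Under the cap $p$, this requires a sale at $p$ in every round.
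\end{proof}

Define
\[
b_0=0,\qquad b_k=b_{k-1}+\frac1{2+b_{k-1}}=\frac{(1+b_{k-1})^2}{2+b_{k-1}}.
\]
Thus $b_1=1/2$, $b_2=9/10$, and $b_k\le k/2$. A \emph{$(k,x)$-history} is the start of a round at which $k$ rounds are left, nothing has been bought, and the belief is $U[0,x]$.

\begin{theorem}[Theorem 3 of~\cite{DPS}, with uniqueness among all PBEs]\label{thm:main}
For $F=U[0,1]$ and every $n\ge1$, the partial commitment game has a threshold PBE. Every PBE has the following outcome almost surely. At a $(k,x)$-history the seller posts $b_kx/k$. Types above $\frac{1+b_{k-1}}{2+b_{k-1}}\,x$ accept and buy at that price until the end, and lower types reject. The revenue is
\[
R_n=\frac{b_n}2=\sqrt{\frac n2+\frac{\log n}8+O(1)}-1 .
\]
The first price $p_n$ and the first threshold $t_n$ satisfy $p_n\sim\sqrt{2/n}$ and $1-t_n\sim1/\sqrt{2n}$.
\end{theorem}

\begin{proof}
\textbf{The parabola.} Fix $k\ge1$ and $x$, and write $b=b_{k-1}$. For a price $p$ put
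\begin{equation}\label{eq:y}
y=\min\Big(x,\frac{kp}{1+b}\Big),\qquad \Phi(p)=(x-y)\,kp+\frac{by^2}2 .
\end{equation}
For $kp\le(1+b)x$, substituting for $y$ gives
\begin{equation}\label{eq:parabola}
\Phi(p)=x\,(kp)-\frac{(kp)^2}{2b_k},
\end{equation}
and $\Phi$ is constant from there on. Since $b_k<1+b$, for $x>0$ the unique maximizer is $kp=b_kx$. There $\Phi=b_kx^2/2$ and $y=\frac{1+b}{2+b}\,x<x$.

\medskip\noindent\textbf{Uniqueness.} Fix any PBE. We show by induction on $k$ that at a $(k,x)$-history with $x>0$, play is as stated, the seller earns $b_kx/2$, and type $x$ gets $(k-b_k)x$. The case $k=0$ is trivial.

Let the seller post any $p$, and let $U(v)$ be the utility of type $v$ after rejecting it. Accepting guarantees $k(v-p)$, and by Lemma~\ref{lem:lock} almost every accepting type gets exactly this. By Fact~\ref{fact}, the difference $D(v)=k(v-p)-U(v)$ is continuous and strictly increasing, with $D(0)\le0$. So, up to a null set, the rejecting types form an interval $[0,z]$, where $z$ is the root of $D$ in $[0,x]$, or $z=x$ if $D(x)<0$.

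If $z>0$, rejection leads to a $(k-1,z)$-history, so $U(z)=(k-1-b)z$. This also holds if $z=0$. Hence $D(z)=(1+b)z-kp$, which means that $z=y$. The price $p$ therefore earns $\Phi(p)/x$. By~\eqref{eq:parabola} the seller posts $p=b_kx/k$ and earns $b_kx/2$. Almost all types in $(y,x)$ get $k(v-p)$, so by continuity type $x$ gets $(k-b_k)x$.

\medskip\noindent\textbf{Existence.} Before the first purchase, at a $(k,x)$-history, let the seller post $b_kx/k$. Faced with any price $p$, let the buyer use the threshold $t=kp-by$. After a rejection the belief is $U[0,y]$, where $U[0,0]$ is the point mass at $0$. By~\eqref{eq:y} we have $y=\min(t,x)$, so this agrees with Bayes' rule. Also $t\ge kp/(1+b)\ge p$.

After a purchase, with cap $c$, let the seller post $\min(c,1)$, and let the buyer accept a price exactly when it is at most $v$. From the first acceptance on, beliefs follow Bayes' rule when it applies, and otherwise become the point mass at $1$. As $t\ge p$, they are always concentrated on $[\min(c,1),1]$. So the seller collects $\min(c,1)$ in every round, which is the most possible. The buyer's rule is optimal too, since accepting $p$ can only lower later prices to $\min(p,1)$, and this is worthless if $v<p$.

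It remains to check optimality at a $(k,x)$-history and after any price posted there. We use induction on $k$, together with the statement that the seller earns $b_kx/2$ and each type $v\ge x$ gets $kv-b_kx$. After rejecting $p$, any type can get $(k-1)v-by$ by always buying, and types $v\ge y$ get exactly this. Hence
\[
k(v-p)-U(v)\le v-t,\qquad\text{with equality for }v\ge y .
\]
Accepting is worth $k(v-p)$ if $v\ge p$, and is a loss otherwise. Since $t\ge\max(p,y)$, the threshold $t$ is optimal. The price $p$ then earns $\Phi(p)/x$, or $0$ if $x=0$, so the prescribed price is optimal and earns $b_kx/2$. Every type $v\ge x$ accepts it and gets $kv-b_kx$.

\medskip\noindent\textbf{Asymptotics.} Put $a_k=b_k+2$ and $\varepsilon_k=a_{k-1}^{-2}$. Then $a_k=a_{k-1}(1+\varepsilon_k)$ and $a_k^2=a_{k-1}^2+2+\varepsilon_k$, so $2k+4\le a_k^2\le3k+4$. At step $k$, the quantity $a_k^2-\log a_k-2k$ changes by
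\[
\varepsilon_k-\log(1+\varepsilon_k)=O(k^{-2}).
\]
It is therefore bounded, and $a_n^2=2n+\frac12\log n+O(1)$. Substitute this into $R_n=a_n/2-1$, $p_n=(a_n-2)/n$ and $1-t_n=1/a_{n-1}$.
\end{proof}

\begin{remark}\label{rem:minus}
The statement in~\cite{DPS} gives the square root without the $-1$. Their proof obtains the square root for $V_n=R_n+1$ and drops the constant under an asymptotic equivalence. In an equality it has to be kept, because $R_n^2=n/2-\sqrt{2n}+O(\log n)$.
\end{remark}

\begin{remark}\label{rem:general}
Theorem~2 of~\cite{DPS} asserts that a threshold PBE exists under partial commitment for every atomless bounded distribution. We have not used it, and it needs a further hypothesis. Take $F$ uniform on $[0,1]\cup[3,4]$, $n=2$, and the first price $11/4$. Types in $[0,1]$ reject. If the seller's strategy is pure, her next price $q$ is a monopoly price for the rejecting types, so $q\le1$ or $q\ge3$.

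If $q\ge3$, all types in $[3,4]$ accept, since $2(v-11/4)>v-3$. Then $q$ earns nothing and is not optimal. If $q\le1$, then by Lemma~\ref{lem:lock} almost nobody accepts, since $2(v-11/4)<v-1$. Then the price $3$ earns $3/2$ and beats $q$. So no PBE has a pure seller strategy. The need to randomize off the equilibrium path is familiar from~\cite{FLT,GSW}, and also arises in~\cite{PPT}.
\end{remark}

\section{Directions for further research}

Lemma~\ref{lem:lock} and the derivation of threshold behavior do not depend on the prior, but the parabola~\eqref{eq:parabola} does. In view of Remark~\ref{rem:general}, it would be useful to know which priors admit a threshold PBE under partial commitment for every horizon, and how the revenue then grows with $n$.

\end{document}
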